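# Minimax shifting regret for piecewise Lipschitz functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning an algorithm online means optimizing discontinuous utility functions whose best parameter may change over time. For $\beta$-dispersed functions in $d$ dimensions, Balcan, Dick and Sharma bounded the $s$-shifted regret by $O(\sqrt{sdT\log T}+sT^{1-\beta})$ and proved a lower bound of $\Omega(\sqrt{sT}+sT^{1-\beta})$. We show that neither bound is tight in general: the minimax regret is $\Theta(\min\{T,\sqrt{sdT\log(2s)}+sT^{1-\beta}\})$. More generally, we determine up to absolute constants the regret against sequences drawn from a small pool of points, including its dependence on the Lipschitz and dispersion constants. One algorithm attains these rates without knowing $s$, $\beta$ or the pool size. Against smoothed adversaries the same algorithm has the optimal regret $O(\sqrt{sdT})$, and it tracks sequences of path length $P$ with near-optimal regret $\tilde O(\sqrt{dT(1+P)})$.

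## 1 Introduction

In each of $T$ rounds of online optimization, a player picks a point $\rho_t\in\mathcal C\subset\mathbb R^d$, then sees a bounded utility function $u_t$ and collects $u_t(\rho_t)$. If the environment changes, no single point need stay good for long. The player should then compete with sequences of points that have $s$ phases [13], perhaps drawn from a pool of only $m$ points [7].

In algorithm configuration $\rho$ is a parameter of a combinatorial algorithm, and $u_t$ jumps wherever the output of that algorithm changes. Learning is still possible if the jumps are *dispersed* [4, 2]. Balcan, Dick and Sharma [3] introduced shifting regret in this setting and analyzed continuous versions of fixed share. As far as we know, their rates are still the best available. Running the optimal finite-experts algorithm of Pasteris et al. [17] on a discretization removes the need to know $s$, but keeps the term $\sqrt{sdT\log T}$. Recent work treats the verification of dispersion [19], fast sampling [16], and small pools for convex losses [1].

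*Our results*: We close the gap left in [3], in every dimension. The table treats the range, radius, Lipschitz constant and dispersion constant as fixed, and omits the trivial cap $T$.

| Regret | Upper bound in [3] | Lower bound in [3] | Minimax rate (Theorems 4 and 10) |
|---|---|---|---|
| $s$-shifted | $\sqrt{sdT\log T}+sT^{1-\beta}$ | $\sqrt{sT}+sT^{1-\beta}$ | $\sqrt{sdT\log(2s)}+sT^{1-\beta}$ |
| $m$-sparse, $s$-shifted | $\sqrt{T(md\log T+s\log\frac{mT}{s})}+mT^{1-\beta}$ | none stated | $\sqrt{T(md\log(2m)+s\log m)}+mT^{1-\beta}$ |

For $s=T^{o(1)}$ the square-root term improves by an unbounded factor. In particular, the static regret for $\beta\ge1/2$ is $\Theta(\sqrt{dT})$. This needs a new algorithm, because the Fixed Share Exponential Forecaster of [3] has regret $\Omega(\sqrt{T\log T})$ under every tuning (Appendix A). For $s=T^{\Omega(1)}$, the new part of the first row is the lower bound.

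Dispersion is often derived from randomness in the location of each discontinuity, as in the smoothed model of Cohen-Addad and Kanade [10]. For smoothed adversaries we show that the rate drops to $\Theta(\sqrt{sdT})$. The bound of [3] with the usual $\beta=1/2$ is $\tilde O(\sqrt{sdT}+s\sqrt T)$. A sharper count of discontinuities would remove its second term, but not the logarithm. We also obtain regret $\tilde O(\sqrt{dT(1+P)})$ against sequences of path length $P$. Up to logarithms, this is the dependence on $P$ and $T$ known for convex losses [20]. Rounding such a sequence to a shifting one and applying a shifting bound gives only $P^{1/3}T^{2/3}$.

Our algorithm uses dispersion at all scales at once, whereas the analysis in [3] uses one scale. Placing a forecaster at each node of a hierarchy of nets is the algorithmic chaining of [11, 9]; see [15] for a recent version with second-order bounds. The forecaster at each node follows Zheng et al. [21], who obtain long-term memory by learning confidence scores in the sense of [6]. It uses the Prod potential with many learning rates [12, 14], and a shifted entropy as in [8]. What we add is a tracking bound in which a switch costs $\log(2m)$ rather than $\log T$, an analysis that sums such bounds across scales, and the matching lower bounds.

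*Overview*: Section 2 defines the problem and Section 3 gives the algorithms. Section 4 bounds their regret and Section 5 their running time. Section 6 proves the lower bounds. Deferred proofs appear in full in the appendix.

## 2 Problem setup

The compact set $\mathcal C\subset\mathbb R^d$ lies in a Euclidean ball of radius $R$. We write $\mathcal B(\rho,\epsilon)$ for the points of $\mathcal C$ within distance $\epsilon$ of $\rho$. The function $u_t:\mathcal C\to[0,H]$ may be random and may depend on earlier rounds, but given those rounds it is independent of $\rho_t$. Suprema are assumed measurable. Logarithms are natural unless marked. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Definition 1.** The regret against a class of comparators $\mathcal F\subseteq\mathcal C^T$ is
$$\mathbb E\Big[\sup_{\rho^*\in\mathcal F}\sum_{t=1}^T\big(u_t(\rho^*_t)-u_t(\rho_t)\big)\Big].$$
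For $1\le m\le s\le T$, an *$(m,s)$-sequence* takes at most $m$ values and changes value at most $s-1$ times. The *($m$-sparse, $s$-shifted) regret* is the regret against all $(m,s)$-sequences. The case $m=s$ is the *$s$-shifted regret*. The *$P$-drifting regret* is the regret against all sequences with $\sum_{t<T}\|\rho^*_{t+1}-\rho^*_t\|\le P$.

Fix $L\ge0$. Let $\chi_t(\rho,\epsilon)$ be $1$ if $u_t$ is not $L$-Lipschitz on $\mathcal B(\rho,\epsilon)$, and $0$ otherwise.

**Definition 2.** The functions are *$\beta$-dispersed* with constant $\kappa$ if, for all $\epsilon\ge T^{-\beta}$,
$$\mathbb E\Big[\max_{\rho\in\mathcal C}\sum_{t=1}^T\chi_t(\rho,\epsilon)\Big]\le\kappa\epsilon T.$$

This is the condition of [3], with a name for the factor suppressed there. The factor $\kappa$ may depend on $T$ and $d$. In [3] the condition is imposed at every horizon. Our upper bound needs it only at horizon $T$, and our lower bound instances satisfy it for every prefix.

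**Definition 3.** The adversary is *$\kappa$-smoothed* if $\Pr[\chi_t(\rho,\epsilon)=1\mid\text{rounds }1,\dots,t-1]\le\kappa\epsilon$ for all $t$, $\rho$ and $\epsilon>0$.

For example, if $d=1$ and $u_t$ has $k$ breakpoints with conditional densities at most $\sigma$, as in [10], then we may take $\kappa=2k\sigma$. Throughout, we write
$$K=2+(\kappa+L/H)R,\qquad D=\kappa T^{1-\beta}.$$

## 3 Online algorithms with optimal shifting regret

We begin with finitely many experts. In Algorithm 1 an expert has weights $w$, which record how useful it has been, and gates $z\in[0,1]$, which record whether it is useful now. A closed gate freezes the weight. The parameter $\delta$ controls how quickly a closed gate can reopen. Reopening is driven by the expert's advantage, so the algorithm pays no fixed exploration cost per round.

> **Algorithm 1: Gated Forecaster**
>
> Input: a finite set of experts with a positive prior $\pi$ of total mass at most $1$.
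>
> 1. Form all triples $\theta=(i,\eta,\delta)$, where $i$ is an expert, $\eta=2^a/(4\sqrt T)$ and $\delta=2^{-b}$, for integers $0\le a\le\log_2\sqrt T$ and $0\le b\le\lceil\log_2T\rceil$. Set $w_1(\theta)=\pi(i)2^{-a-b-2}$ and $z_1(\theta)=0$.
> 2. For $t=1,\dots,T$:
>    - Output the distribution $q_t(i)\propto\sum_{\eta,\delta}\eta\,z_t(i,\eta,\delta)\,w_t(i,\eta,\delta)$. If all terms vanish, output the uniform distribution.
>    - Observe gains $g_t(i)\in[0,1]$, and let $r_t(i)=g_t(i)-\sum_{i'}q_t(i')g_t(i')$.
>    - For each $\theta=(i,\eta,\delta)$, with $x=\eta r_t(i)$, set
>    $$w_{t+1}=w_t(1+z_tx),\qquad z_{t+1}=\operatorname{clip}_{[0,1]}\big(z_t+(z_t+\delta)(x-x^2)\big).$$

To handle $\mathcal C$, let $N_j$ for $j\ge0$ be a maximal subset with pairwise distances greater than $R2^{-j}$. Its points are the *nodes of level $j$*, and nodes of different levels count as distinct. Every point of $\mathcal C$ is within $R2^{-j}$ of $N_j$. The *children* of $x\in N_j$ are the nodes of $N_{j+1}$ within $3R2^{-j}$ of $x$, so a node may have several parents. Every node has a child. Comparing volumes shows that it has at most $13^d$ children, and that $|N_j|\le2^{(j+2)d}$.

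> **Algorithm 2: Chained Gated Forecaster**
>
> Input: an integer depth $J$.
>
> 1. At each node of level less than $J$, start a copy of Algorithm 1 on its children, with the uniform prior.
> 2. Start a *master* copy on all nodes of levels $0,\dots,J$, with prior $2^{-j-1}/|N_j|$ on each node of level $j$.
> 3. For $t=1,\dots,T$:
>    - For $x\in N_J$, let $p_t^x$ be the point mass at $x$. For nodes of smaller level, let $p_t^x=\sum_yq_t^x(y)p_t^y$, where $q_t^x$ is the output of the copy at $x$.
>    - Draw $\rho_t$ from $p_t=\sum_xq_t(x)p_t^x$, where $q_t$ is the output of the master.
>    - Observe $u_t$. Update all copies, giving node $x$ the gain $g_t(x)=\mathbb E_{\rho\sim p_t^x}[u_t(\rho)]/H$.

The master lets the player enter the hierarchy at any level. This matters because dispersion gives no control at coarse scales, and paying for each coarse level separately would lose a factor $\sqrt{\log(Km)}$.

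## 4 Analysis of algorithms

### 4.1 Regret bounds

All three theorems concern Algorithm 2 with any depth $J\ge\log_2(12KT^2)$. The bounds do not depend on $J$, so overestimating $K$ costs only running time.

**Theorem 4.** If the functions are $\beta$-dispersed with constant $\kappa$, then for all $1\le m\le s\le T$ the ($m$-sparse, $s$-shifted) regret is
$$O\Big(H\sqrt{T\big(md\log(Km)+s\log m\big)}+Hm\kappa T^{1-\beta}\Big).$$
In particular, the $s$-shifted regret is $O\big(H\sqrt{sdT\log(Ks)}+Hs\kappa T^{1-\beta}\big)$.

**Theorem 5.** Against a $\kappa$-smoothed adversary, the $s$-shifted regret is $O(H\sqrt{sdT\log K})$ for every $s$.

**Theorem 6.** Against a $\kappa$-smoothed adversary, the $P$-drifting regret is $O\big(H\sqrt{dT(1+KP/R)}\,\log^{3/2}(KT)\big)$ for every $P\ge0$.

### 4.2 Proofs and insights

In all proofs we rescale so that $H=R=1$. This replaces $\kappa,L,P$ by $\kappa R,LR/H,P/R$. The numbers $K$ and $D$ keep their original values, and now $K=2+\kappa+L$. Since $\chi_t$ is monotone in $\epsilon$, dispersion implies
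$$\mathbb E\Big[\max_\rho\sum_t\chi_t(\rho,\epsilon)\Big]\le D+\kappa\epsilon T\qquad\text{for all }\epsilon>0.\tag{1}$$

The first lemma bounds the regret of Algorithm 1 on a subset of the rounds. Rounds outside the subset are discounted by $\delta$. The second lemma follows by taking $\delta\approx1/m$. Both hold for every sequence of gains, and both are proved in Appendix B.

**Lemma 7.** Let $\theta=(i,\eta,\delta)$ be a triple of Algorithm 1, and let $S\subseteq[T]$ be a union of $k$ intervals. Then
$$\eta\sum_{t\in S}r_t(i)\le\log\frac1{w_1(\theta)}+k\log\Big(1+\frac1\delta\Big)+3\eta^2\sum_{t\in S}r_t(i)^2+2\delta\eta^2\sum_{t=1}^Tr_t(i)^2.$$

**Lemma 8.** Let $i_1,\dots,i_T$ be an $(m,s)$-sequence of experts, possibly from different copies of Algorithm 1, each with prior at least $\pi_0$. Let $Q$ be an upper bound on $\sum_tr_t(i_t)^2$, and on $\sum_tr_t(i)^2$ for every $i$ in the sequence. If
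$$m\log\frac{T}{\pi_0V}+3s\log(4m)\le A\le V\le T,$$
then $\sum_tr_t(i_t)\le12\sqrt{AV}+2Q\sqrt{A/V}$.

*Remark.* For $N$ experts, taking $V=Q=T$ gives regret $O(\sqrt{T(m\log N+s\log(2m))})$. The bounds of [7, 21] have a further term $s\log(T/s)$ or $s\log T$ under the root.

We now add up the levels. For $x\in N_j$, let $\omega_t(x)$ be the supremum minus the infimum of $u_t$ on $\mathcal B(x,6\cdot2^{-j})$. Then $\omega_t(x)\le1$ and
$$\omega_t(x)\le\chi_t(x,6\cdot2^{-j})+12L2^{-j}.\tag{2}$$
A *shadow* of a comparator $\rho^*$ is a choice of nodes $x_t^j\in N_j$, for all $t$ and $j$, with $\|x_t^j-\rho_t^*\|\le2^{1-j}$. By the triangle inequality, $x_t^{j+1}$ is a child of $x_t^j$.

**Lemma 9.** Let $\Gamma\ge2$ and $\Delta\ge0$. Put $V_j=\Gamma T2^{-j}$, $j_0=\lceil\log_2\Gamma\rceil$ and $j_1=\lceil\log_2(\Gamma T)\rceil$, and assume $J\ge j_1$. Suppose that numbers $m_j,s_j,A_j$, for $j_0\le j\le j_1$, satisfy the following.

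- (a) Every comparator in $\mathcal F$ has a shadow such that, for each of these $j$, the pairs $(x_t^j,x_t^{j+1})_{t\le T}$ form an $(m_j,s_j)$-sequence.
- (b) $A_j\ge4m_jdj+3s_j\log(4m_j)$.
- (c) $\mathbb E Z_j\le V_j+A_j+\Delta$, where $Z_j$ is the maximum of $\sum_t\omega_t(x_t)$ over all $(m_j,s_j)$-sequences in $N_j$.

Then the regret of Algorithm 2 against $\mathcal F$ is at most $38\sum_{j=j_0}^{j_1}\sqrt{A_jV_j}+6\Delta$.

*Proof.* Note that $j_0\ge1$ and $T/2<V_{j_0}\le T$. Let $j^*$ be the first level $j\ge j_0$ with $V_j<\max\{A_j,\Delta\}$. This level is deterministic, and $j^*\le j_1$ because $V_{j_1}\le1<A_{j_1}$. By its definition,
$$V_{j^*}\le\sqrt{A_{j^*}V_{j^*}}+\Delta.\tag{3}$$
If $j^*=j_0$, the regret is at most $T\le2V_{j^*}$ and we are done. Otherwise, for $j_0\le j<j^*$ we have $A_j\le V_j\le T$ and $\mathbb EZ_j\le3V_j$.

Let $\bar g_t$ be the mean of $u_t$ under $p_t$, so that $\mathbb E\bar g_t=\mathbb Eu_t(\rho_t)$. For any comparator, with the shadow given by (a),
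$$u_t(\rho_t^*)-\bar g_t=\big[g_t(x_t^{j_0})-\bar g_t\big]+\sum_{j=j_0}^{j^*-2}\big[g_t(x_t^{j+1})-g_t(x_t^j)\big]+\big[u_t(\rho_t^*)-g_t(x_t^{j^*-1})\big].$$
We bound the sum over $t$ of each bracket by a quantity that does not depend on the comparator.

*The master.* The first bracket is the master's value of $r_t(x_t^{j_0})$. The prior $\pi_0$ of a node of level $j_0$ satisfies $\log(1/\pi_0)\le(2j_0+3)d\log2\le4dj_0$. Lemma 8 with $A=A_{j_0}$ and $V=Q=T$ bounds the sum by $14\sqrt{A_{j_0}T}\le20\sqrt{A_{j_0}V_{j_0}}$.

*Level $j$.* Identify a pair $(x,y)$, where $x\in N_j$, with the expert $y$ in the copy at $x$. Its value of $r_t$ is $g_t(y)-g_t(x)$. All descendants of $x$ lie within $\sum_{l\ge j}3\cdot2^{-l}=6\cdot2^{-j}$ of $x$. Both gains are therefore averages of $u_t$ over $\mathcal B(x,6\cdot2^{-j})$, which gives $r_t^2\le\omega_t(x)$. Constant sequences are $(m_j,s_j)$-sequences, so $Q=Z_j$ is admissible in Lemma 8. With $\pi_0=13^{-d}$ we have
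$$\log\frac{T}{\pi_0V_j}\le d\log13+j\log2\le4dj.$$
By (b) and Lemma 8, the sum is at most $12\sqrt{A_jV_j}+2Z_j\sqrt{A_j/V_j}$. The expectation of this is at most $18\sqrt{A_jV_j}$.

*The remainder.* The last bracket is at most $\omega_t(x_t^{j^*-1})$, so its sum is at most $Z_{j^*-1}$. By (3),
$$\mathbb EZ_{j^*-1}\le3V_{j^*-1}=6V_{j^*}\le6\sqrt{A_{j^*}V_{j^*}}+6\Delta.$$
Adding the three contributions proves the lemma. ∎

*Proof of Theorem 4.* Shadow each comparator by its nearest nodes, breaking ties in a fixed way. Then (a) holds with $m_j=m$ and $s_j=s$. Take
$$\Gamma=12Km,\qquad\Delta=mD,\qquad A_j=4mdj+3s\log(4m),$$
so that (b) holds and $J\ge j_1$. An $(m,s)$-sequence visits at most $m$ nodes, so (1) and (2) give
$$\mathbb EZ_j\le m(D+6\kappa T2^{-j})+12LT2^{-j}\le V_j+\Delta.$$
This gives (c). Since $A_{j_0+l}\le(1+l)A_{j_0}$ and $V_{j_0+l}\le2^{-l}T$,
$$\sum_j\sqrt{A_jV_j}\le\sqrt{A_{j_0}T}\sum_{l\ge0}\sqrt{(1+l)2^{-l}}=O\big(\sqrt{A_{j_0}T}\big).\tag{4}$$
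Finally, $j_0=O(\log(Km))$. For $m\ge2$ we have $\log(4m)\le3\log m$. For $m=1$ the comparators are constant, so we may take $s=1$. ∎

Theorems 5 and 6 follow from other choices of parameters in Lemma 9 (Appendix B).

## 5 Implementation of algorithms

The distributions $p_t^x$ need not be stored. To draw $\rho_t$, sample a node from the master, then sample children until level $J$ is reached. To update, evaluate $u_t$ on $N_J$ and compute $g_t(x)=\sum_yq_t^x(y)g_t(y)$ level by level.

The copies have $2^{d(J+O(1))}$ experts in total, each with $O(\log^2(2T))$ triples. Given the nets, and with the smallest admissible $J$, a round takes $(O(KT^2))^d\log^2(2T)$ arithmetic operations and evaluations of $u_t$. This is polynomial for fixed $d$, whatever the shape of the pieces. It is exponential in $d$, so it does not replace the sampler that [3] gives for piecewise concave utilities.

## 6 Lower bounds

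In this section $\mathcal C$ is a ball of radius $R$, $\kappa R\ge200$, and $1\le m\le s\le T/2$. Some condition of the second kind is needed, since $\kappa=L=0$ forces constant functions.

**Theorem 10.** Let $\beta\in[0,1]$, $\kappa T^{1-\beta}\ge8$ and $L\ge0$. For every algorithm there is a sequence of functions, all of whose prefixes are $\beta$-dispersed with constant $\kappa$, on which the ($m$-sparse, $s$-shifted) regret is
$$\Omega\Big(H\min\Big\{T,\ \sqrt{T\big(md\log(Km)+s\log m\big)}+m\kappa T^{1-\beta}\Big\}\Big).$$

**Theorem 11.** There are $\kappa$-smoothed adversaries that force on every algorithm $s$-shifted regret $\Omega(H\min\{T,\sqrt{sdT\log K}\})$ and, respectively, $P$-drifting regret $\Omega(H\min\{T,\sqrt{dT(1+KP/R)}\})$.

All our constructions use the block argument of Ben-David, Pál and Shalev-Shwartz [5]. The work lies in placing the discontinuities.

A *search game* has positive integer parameters $k,\ell,b$ with $k\ell b\le T/2$. The last $k\ell b$ rounds form $k$ phases, each made of $\ell$ blocks of $b$ rounds. All earlier functions are zero. In each round of a phase, the adversary prepares $f_t^0,f_t^1\ge0$ with $f_t^0+f_t^1\le1$, tosses a fresh fair coin $\xi_t$, and presents $u_t=f_t^{\xi_t}$. The *outcome* of a block is the majority of its coins, with ties going to $0$. A point *wins* a phase if $f_t^y$ equals $1$ at that point in every round $t$ of the phase, where $y$ is the outcome of the block containing $t$.

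Given $k\le T/2$ and an integer $\ell_0\ge1$, the game is *tuned to $\ell_0$* if
$$\ell=\min\{\ell_0,n\},\qquad b=\lfloor n/\ell\rfloor,\qquad\text{where }n=\lfloor T/(2k)\rfloor.$$

**Lemma 12.** Suppose $\mathcal F$ always contains a comparator that plays a winning point in every phase. Then every algorithm has regret at least $k\ell\sqrt{b/8}$ against $\mathcal F$. In a game tuned to $\ell_0$, this is at least $\frac1{16}\min\{T,\sqrt{k\ell_0T}\}$.

Lemma 12 and Theorem 11 are proved in Appendix C. We use two kinds of function pairs.

- A *threshold* at $\tau$ is the pair $f^0=\mathbf 1[\rho^{(1)}<\tau]$ and $f^1=1-f^0$, where $\rho^{(1)}$ is the first coordinate. It can have $\chi_t(\rho,\epsilon)=1$ only if $|\tau-\rho^{(1)}|\le\epsilon$.
- To play *bumps* on a set $X$ with $|X|\ge2^\ell$, label $2^\ell$ of its points by the strings in $\{0,1\}^\ell$. Each labeled point carries a $[0,1]$-valued bump that equals $1$ at the point, and the bumps have disjoint supports. In block $a$, the function $f_t^y$ is the sum of the bumps whose label has $a$-th bit $y$. The point labeled by the outcomes wins the phase.

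*Proof of Theorem 10.* We give four games. In each, the functions do not depend on the player, and every realization satisfies
$$\max_\rho\sum_t\chi_t(\rho,\epsilon)\le\tfrac14(D+\kappa\epsilon T)\qquad\text{for all }\epsilon>0.\tag{5}$$
This makes every prefix dispersed. A prefix of length $t\le T/2$ contains only zero functions. For $t>T/2$ and, in the original units, $\epsilon\ge t^{-\beta}\ge T^{-\beta}$, the right side of (5) is at most $\kappa\epsilon T/2\le\kappa\epsilon t$. Below we use the rescaled units, in which $\kappa\ge200$. Recall that $D\ge8$, and let $e_1$ be the first basis vector.

*Game 1: a separate slab for each phase.* Let $r=5/(\kappa m)$. A maximal $5r$-separated subset of $\mathcal B(0,1/4)$ has at least $(20r)^{-d}$ points. By pigeonhole, it has a subset $X$ whose first coordinates lie in an interval of length $1/(2m)$, with
$$|X|\ge M:=(\kappa m/100)^d/m\ge2.$$
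Put $X_i=X+(i/m-1/2)e_1$ for $i\in[m]$. These sets lie in $\mathcal B(0,3/4)$. They are disjoint and their union is $5r$-separated, because $5r\le1/(2m)$. Take $k=m$ and tune the game to $\lfloor\log_2M\rfloor$. Phase $i$ plays bumps on $X_i$. In its $q$-th round, the bump at $x$ is the indicator of $\mathcal B(x,rq/n)$.

To check (5), fix $\mathcal B(\rho,\epsilon)$. If $\epsilon\le r$, it meets at most one ball $\mathcal B(x,r)$ with $x\in\bigcup_iX_i$. Only rounds in the phase of $x$ with $\big|rq/n-\|\rho-x\|\big|\le\epsilon$ can count, and there are at most $1+2\epsilon n/r$ of them.

If $\epsilon>r$, phase $i$ can count only if a point of $X_i$ is within $2\epsilon$ of $\rho$. This confines $i/m$ to an interval of length $4\epsilon+1/(2m)$. The count is then at most $n(2+4\epsilon m)\le2\epsilon n/r+2\epsilon T$.

Since $2n/r\le\kappa T/5$, both counts are at most $1+(\kappa/5+2)\epsilon T$, which gives (5). The regret is $\Omega(\min\{T,\sqrt{mT\log M}\})$.

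*Game 2: binary search with balanced load.* Suppose $m\ge2$ and let $G=m-1$. The pool consists of the $m$ points $(i/G)e_1$ with $0\le i\le G$. Their first coordinates are separated by $G$ open *gaps*. Take $k=s$ and tune the game to
$$\ell_0=\lfloor\log_2(1+\lceil G/2\rceil)\rfloor\ge\tfrac14\log_2m.$$
Let $c=\lceil2s\ell/G\rceil\le3s\ell/G$. Call the numbers $(h-\frac12)/(Gcb)$, for $h\in[Gcb]$, *slots*. Each gap contains $cb$ slots. Each block will choose one gap and put its thresholds at $b$ unused slots of that gap. A gap is *full* once $c$ blocks have chosen it, so at most $s\ell/c\le G/2$ gaps are ever full.

At the start of a phase, select $2^\ell-1\le\lceil G/2\rceil$ gaps that are not full. They split the pool into $2^\ell$ nonempty groups. Each block chooses the median of the remaining selected gaps. After the block, keep only the gaps and groups to the left of that gap if the outcome is $0$, and to the right if it is $1$. No gap is chosen twice in a phase, so unused slots are always available. After $\ell$ blocks one group remains, and its points win the phase.

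Each slot is used at most once, and $Gcb\le3s\ell b\le3T/2$. The count in (5) is therefore at most $1+3\epsilon T$. The winning points form an $(m,s)$-sequence, so the regret is $\Omega(\min\{T,\sqrt{sT\log m}\})$.

*Game 3: bisection.* This is the halving argument used in [3]. Take $k=m$, $b=1$ and $\ell=\min\{\lfloor D/8\rfloor,\lfloor T/(2m)\rfloor\}$. Phase $i$ starts from the interval $((i-1)/m,i/m)$. Each round puts a threshold at the midpoint of the current interval and keeps the half that is paid. Any point whose first coordinate lies in the final interval wins.

An interval of length $2\epsilon$ meets at most $2+2\epsilon m$ of the starting intervals. The count in (5) is therefore at most $\ell(2+2\epsilon m)\le D/4+\epsilon T$. The regret is $\Omega(\min\{T,mD\})$.

*Game 4: Lipschitz bumps.* Suppose $L>\kappa$ and let $r=2/L$. Take a $5r$-separated set $X\subset\mathcal C$ with $|X|\ge(L/10)^d$. In each of $k=m$ phases, play the bumps $\max\{0,1-\|\rho-x\|/r\}$ on $X$, with the game tuned to $\lfloor\log_2|X|\rfloor$. All functions are $L$-Lipschitz, so (5) holds. The regret is $\Omega(\min\{T,\sqrt{mdT\log L}\})$.

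*Combining the games.* Since $\kappa\ge200$,
$$\log M+\log m=d\log(\kappa m/100)\ge\tfrac18d\log(\kappa m).$$
As $s\ge m$, Games 1 and 2 together account for $\sqrt{T(md\log(\kappa m)+s\log m)}$. We have $K\le3\max\{\kappa,L\}$, so $\kappa$ may be replaced by $K$ in this expression, using Game 4 if $L>\kappa$. Game 3 supplies the term $mD$. The largest of the lower bounds is thus within a constant factor of the claim. Some fixed realization of the corresponding game attains it. ∎

## 7 Discussion and open problems

Under dispersion, the logarithm in the minimax regret depends on the number of points the comparator uses and not on the horizon. It arises because the adversary can concentrate its discontinuities in a different region in each phase. A smoothed adversary cannot do this, and the factor disappears from the shifting regret.

Three questions remain. Can these rates be attained in time polynomial in $d$ for piecewise concave utilities? What is the right power of the logarithm in Theorem 6? What are the shifting rates under bandit and semi-bandit feedback, as asked in [3]?

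## References

1. A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
2. M.-F. Balcan, T. Dick, W. Pegden. Semi-bandit optimization in the dispersed setting. UAI, 2020.
3. M.-F. Balcan, T. Dick, D. Sharma. Learning piecewise Lipschitz functions in changing environments. arXiv:1907.09137, 2019.
4. M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS, 2018.
5. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
6. A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
7. O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.
8. N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. COLT, 2012.
9. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
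10. V. Cohen-Addad, V. Kanade. Online optimization of smoothed piecewise constant functions. AISTATS, 2017.
11. P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
12. P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
13. M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
14. W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
15. R. Livni, S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.
16. A. Mirfakhar, M.-F. Balcan, H. Beyhaghi. Efficient online proportional sampling with applications to smoothed online learning. arXiv:2607.10963, 2026.
17. S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.
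18. S. Szarek. On the best constants in the Khinchin inequality. Studia Mathematica, 1976.
19. Z. Wang, Y. Miao, Y. Hu, H. Liu. Sharp root anti-concentration via projective incidence and ordered root laws. arXiv:2608.01670, 2026.
20. L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
21. K. Zheng, H. Luo, I. Diakonikolas, L. Wang. Equipping experts/bandits with long-term memory. NeurIPS, 2019.

# Appendix

## A Counterexample

On $\mathcal C=[0,1]$, the Fixed Share Exponential Forecaster of [3] starts from the uniform density and sets
$$p_{t+1}=(1-\alpha)\frac{e^{\lambda u_t}p_t}{\int e^{\lambda u_t}p_t}+\alpha.$$
By induction, $p_t$ is a mixture of the densities proportional to $\exp(\lambda\sum_{\tau=i}^{t-1}u_\tau)$ for $1\le i\le t$. The case $\alpha=0$ is the forecaster of [4].

**Proposition 13.** For every even $T$, $\lambda\in(0,1]$ and $\alpha\in[0,1]$, there are $1$-Lipschitz functions on which this forecaster has static regret $\Omega(\sqrt{T\log T})$.

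On such functions Theorem 4 gives regret $O(\sqrt T)$.

*Proof.* Let $\mu_t$ be the mean of $p_t$, and let $\lambda_0=\sqrt{(\log T)/T}$.

First take $u_t(\rho)=1-\rho$ for all $t$, so that the regret is $\sum_t\mu_t$. If $\alpha\ge1/2$, this is at least $T/4$. For $x>0$, the density proportional to $e^{-x\rho}$ has mean $1/x-1/(e^x-1)\ge1/(2+x)$, and the same lower bound holds at $x=0$. So if $\lambda\le\lambda_0$, the regret is at least
$$\sum_{t=0}^{T-1}\frac1{2+\lambda_0t}\ge\frac{\log(1+\lambda_0T/2)}{\lambda_0}=\Omega(\sqrt{T\log T}).$$

It remains to treat $\alpha<1/2$ and $\lambda>\lambda_0$. Take $u_t(\rho)=\rho$ for odd $t$ and $u_t(\rho)=1-\rho$ for even $t$. For odd $t$, rounds $t$ and $t+1$ together contribute regret $\mu_{t+1}-\mu_t$ against every point. The density $p_t$ mixes the uniform density with the one proportional to $e^{-\lambda\rho}$, so $\mu_t\le1/2$.

For $0\le x\le\lambda$, the density proportional to $e^{x\rho}p_t(\rho)$ is at least $e^{-2}$ everywhere. Its variance is therefore at least $1/(12e^2)$, and this variance is the derivative of its mean with respect to $x$. Hence $\mu_{t+1}-\mu_t\ge(1-\alpha)\lambda/(12e^2)$, and the regret is $\Omega(\lambda_0T)$. ∎

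## B Analysis of algorithms

*Proof of Lemma 7.* In round $t$ the total weight changes by $\sum_{(i,\eta,\delta)}\eta z_tw_tr_t(i)$. This is a multiple of $\sum_iq_t(i)r_t(i)=0$. The weights stay positive and initially sum to at most $1$, so $w_{T+1}(\theta)\le1$.

Fix $\theta$ and write $x_t=\eta r_t(i)$ and $h_t=x_t-x_t^2$. Then $|x_t|\le1/4$, $|h_t|\le1/2$ and $h_t^2\le2x_t^2$. We use the inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$. Since $z_t^2\le z_t$, it gives
$$\sum_tz_th_t\le\sum_t\log(1+z_tx_t)\le\log\frac1{w_1(\theta)}.\tag{6}$$

Next we compare the gate with the indicator of $S$. Put $y_t=z_t+\delta$ and $v_t=\mathbf 1_S(t)+\delta$. Then $y_{t+1}$ is $y_t(1+h_t)$ clipped to $[\delta,1+\delta]$. The concave function $y\mapsto v_t\log y-y$ is maximized at $v_t\in[\delta,1+\delta]$, so clipping does not decrease it. Therefore
$$v_t\log\frac{y_{t+1}}{y_t}-(y_{t+1}-y_t)\ \ge\ v_t\log(1+h_t)-y_th_t\ \ge\ (\mathbf 1_S(t)-z_t)h_t-2v_tx_t^2.$$
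As $y_1=\delta$, the left sides sum to
$$\sum_{t\in S}\log\frac{y_{t+1}}{y_t}+\Big[\delta\log\frac{y_{T+1}}\delta-(y_{T+1}-\delta)\Big].$$
The bracket is nonpositive. On each interval of $S$, the sum telescopes to at most $\log(1+1/\delta)$. Together with (6), this gives
$$\sum_{t\in S}h_t\le\log\frac1{w_1(\theta)}+k\log\Big(1+\frac1\delta\Big)+2\sum_{t\in S}x_t^2+2\delta\sum_{t=1}^Tx_t^2.$$
Adding $\sum_{t\in S}x_t^2$ to both sides completes the proof. ∎

*Proof of Lemma 8.* Choose $\delta\in(\frac1{2m},\frac1m]$ from the grid, and choose $a$ with $2^a\le\sqrt{AT/V}<2^{a+1}$. This $a$ is in the grid because $1\le AT/V\le T$. The resulting $\eta$ satisfies $\frac18\sqrt{A/V}<\eta\le\frac14\sqrt{A/V}$. For each expert $i$ in the sequence,
$$\log\frac1{w_1(i,\eta,\delta)}\le\log\frac1{\pi_0}+\log(4m)+\frac12\log\frac{4AT}V\le\log\frac T{\pi_0V}+\frac32\log(4m)+\frac A{2m},$$
where we used $\log(A/m)\le A/m$ and $V\le T$.

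Apply Lemma 7 to each such $i$ with $S=\{t:i_t=i\}$, and add the results. There are at most $m\le s$ experts and at most $s$ intervals in total. Also $\log(1+1/\delta)\le\log(4m)$ and $\delta m\le1$. Hence
$$\eta\sum_tr_t(i_t)\le m\log\frac T{\pi_0V}+\frac52s\log(4m)+\frac A2+5\eta^2Q\le\frac{3A}2+5\eta^2Q.$$
Dividing by $\eta$ gives the claim. ∎

For a smoothed adversary, the leading term in the oscillation along a sequence does not grow with the number of points visited.

**Lemma 14.** For a $\kappa$-smoothed adversary and $j\ge1$, the quantity $Z_j$ of Lemma 9 satisfies
$$\mathbb EZ_j\le12KT2^{-j}+3s_jdj+s_j\log(eT/s_j).$$

*Proof.* For a fixed sequence $(x_t)$ in $N_j$, let $Y=\sum_t\chi_t(x_t,6\cdot2^{-j})$. Conditioning round by round gives
$$\mathbb Ee^Y\le\big(1+6(e-1)\kappa2^{-j}\big)^T\le\exp(12\kappa T2^{-j}).$$
The number of sequences with at most $s_j$ phases is at most $\binom{T-1}{s_j-1}|N_j|^{s_j}\le(eT/s_j)^{s_j}e^{3s_jdj}$. By Jensen's inequality, $\mathbb E\max Y\le\log\sum\mathbb Ee^Y$, where the maximum and the sum range over these sequences. Now apply (2). ∎

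*Proof of Theorem 5.* Use nearest nodes as shadows. Condition (a) of Lemma 9 holds with $s_j=s$ and $m_j=\min\{s,|N_j||N_{j+1}|\}$. For $j\ge1$,
$$\log(4m_j)\le\big(2+(2j+5)d\big)\log2\le7dj,$$
so (b) holds with $A_j=25sdj$. By Lemma 14, (c) holds with $\Gamma=12K$ and $\Delta=s\log(eT/s)\le2\sqrt{sT}$. Inequality (4) applies again, now with $j_0=O(\log K)$. ∎

*Proof of Theorem 6.* We move the shadows only when necessary. Let $x_1^j$ be a node of $N_j$ nearest to $\rho_1^*$. For $t>1$, keep $x_t^j=x_{t-1}^j$ if this node is within $2^{1-j}$ of $\rho_t^*$. Otherwise, move to a nearest node. Between consecutive placements the comparator travels more than $2^{-j}$, so level $j$ moves at most $P2^j$ times. Thus (a) holds with
$$m_j=s_j=\min\{T,\ 1+\lfloor3P2^j\rfloor\}.$$
Take $\Gamma=12K$, $\Delta=0$ and $A_j=s_j(4dj+3\log(4T))$. Then (b) holds, and (c) follows from Lemma 14. For $j_0\le j\le j_1$ we have $j=O(\log(KT))$ and $s_jV_j\le T+36KPT$. Each of the $O(\log(KT))$ terms in Lemma 9 is therefore $O(\sqrt{dT(1+KP)\log(KT)})$. ∎

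## C Lower bounds

*Proof of Lemma 12.* The coin $\xi_t$ is independent of $(\rho_t,f_t^0,f_t^1)$, so the player earns at most $b/2$ per block in expectation. A winning point earns $b/2+\frac12\big|\sum_t(2\xi_t-1)\big|$, where the sum runs over the block. Khintchine's inequality [18] states that a sum of $b$ independent uniform signs has expected absolute value at least $\sqrt{b/2}$. Each block therefore contributes regret at least $\sqrt{b/8}$.

In a tuned game $b\ge n/(2\ell)$ and $n\ge T/(4k)$, so the total is at least $k\sqrt{\ell n}/4$. This is at least $T/16$ if $\ell=n$, and at least $\sqrt{k\ell_0T}/8$ if $\ell=\ell_0$. ∎

*Proof of Theorem 11.* Let $r=2/\max\{\kappa,L\}$, so that $r\le1/100$ and $1/r\ge K/6$. Every phase plays bumps on the same $5r$-separated set $X$.

If $L>\kappa$, use the Lipschitz bumps of Game 4, for which $\chi_t$ vanishes. Otherwise, let the bump at $x$ in round $t$ be the indicator of $\mathcal B(x,\varrho_t)$, where the radii $\varrho_t$ are independent and uniform on $[0,r]$. A ball $\mathcal B(\rho,\epsilon)$ with $\epsilon\le r$ meets at most one $\mathcal B(x,r)$ with $x\in X$. The event $\chi_t(\rho,\epsilon)=1$ then requires $\big|\varrho_t-\|\rho-x\|\big|\le\epsilon$, which has conditional probability at most $2\epsilon/r=\kappa\epsilon$. For $\epsilon>r$ we have $\kappa\epsilon>1$. So the adversary is $\kappa$-smoothed in both cases.

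For shifting regret, choose $X\subset\mathcal C$ with $|X|\ge(5r)^{-d}$. Take $k=s$, tune the game to $\lfloor\log_2|X|\rfloor=\Omega(d\log K)$, and apply Lemma 12.

For drifting regret, choose $X\subset\mathcal B(0,10r)$ with $|X|\ge2^d$. Take
$$k=\min\big\{\lfloor T/2\rfloor,\ 1+\lfloor P/(20r)\rfloor\big\}$$
and tune the game to $d$. The winning points form a path of length at most $20r(k-1)\le P$. Since $k=\Omega(\min\{T,1+KP\})$, Lemma 12 gives the claim. ∎
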